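# The Price of Model Accuracy in Detecting Gaussian Mean Shifts from Prediction Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stamtelis and Koutsopoulos detect changes in high-dimensional streams by monitoring the squared errors of a model fitted to nominal data, and leave open how much faster such tests can be. We show how the answer depends on the accuracy of a predictive model, for $d$-dimensional standard Gaussian data whose mean shifts by a known length $\rho\le1$ in an unknown direction. Our measure is the *slowdown*: the best worst-case delay attainable from the errors, divided by that attainable from the raw data, as the Average Run Length tends to infinity.

If the predictions always lie within distance $A$ of the optimal ones, the least slowdown over all predictors and stopping rules is $\max\{1,2d\rho^2/(A+\rho)^4\}$, up to a factor $1+O(d^{-1/2})$. Suppose instead that the nominal errors are i.i.d. and independent of past observations, with mean $1+\varepsilon$ times the optimum, and that the predictor reads $w$ past observations. For fixed $\varepsilon>0$ and $d,w\rho^2\to\infty$, the least slowdown is then asymptotic to $(1+\frac1{2\varepsilon})(1+\frac d{w\rho^2})$.

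Accuracy on average costs far less. Let $0<\mathcal E\le1$, $\ell=\ln(d/\rho\mathcal E)$ and $w\ge C\ell$. We construct a time-periodic predictor with average excess risk at most $\mathcal E$ and slowdown $O(1+d\ell/w)$. Among models with context $w$ whose errors are read to $O(\ell)$ bits, this is optimal within a factor $O(\ell^2)$.

## 1 Introduction

We study a Decision Maker (DM) who must detect a change in a high-dimensional stream but sees only one number per step, the squared error of a predictive model. This is the architecture of Stamtelis and Koutsopoulos [1] for Sequential Hypothesis Testing (SHT) and Sequential Change Point Detection (SCPD). It rests on two premises. The model should be good enough that its nominal errors are essentially noise, and it should generalize badly enough that its errors grow after a change.

Their CUR-CUSUM procedure comes with bounds on the Average Run Length (ARL) and the Expected Detection Delay (EDD). The authors note that the delay is not optimal, and suggest sharper inequalities or higher error moments as remedies. Every such refinement is still a stopping rule on the error stream. We therefore ask what the best stopping rule can achieve when it is paired with the most helpful predictor of a given accuracy.

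For Gaussian mean shifts, the two premises conflict, and the size of the conflict depends on how accuracy is measured.

- **Uniform accuracy.** If the predictor is always nearly optimal, every stopping rule loses a factor of order $d/\rho^2$. We find the whole tradeoff with its leading constant (Theorems 1 and 3).
- **Errors independent of the past.** For long contexts, the loss factors into a price for accuracy and a price for limited context. A CUSUM that is affine in the error attains it, so higher moments bring no leading-order gain in the optimized delay (Theorems 1 and 2).
- **Average accuracy.** A predictor can store running sums in the low-order digits of its errors, for much longer than its context. Its slowdown then depends only logarithmically on its excess risk (Theorem 4). This is nearly optimal at finite precision (Theorem 5).

The lower bounds also constrain any distribution-free method whose guarantees cover the Gaussian case.

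## 2 Literature Review

**Sequential Change Point Detection.** The optimal delay at ARL $\gamma$ is asymptotically $\ln\gamma$ divided by a Kullback–Leibler (KL) divergence [2, 3]. We use Lai's change-of-measure argument [3] to turn information bounds into delay bounds. Ram and Ramdas [4] obtain the sharp constant for composite classes of bounded observations. These results take the monitored stream as given, whereas here it is produced by a predictor over which we optimize.

Window-limited CUSUM procedures estimate the post-change law from the last $w$ observations [5, 6, 7]. The predictor in Theorem 2 borrows their sliding-window estimate. Those procedures see the raw data and face no accuracy constraint.

**Residual Monitoring.** It is known that forecast residuals can hide a mean shift [8], and that the Kalman filter need not give the best residual for fault detection [9]. These works compare particular filters and charts. We know of no earlier bound that holds for all predictors of a given accuracy and all stopping rules.

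**Connection to Communication Constraints.** Optimal rates for testing a Gaussian mean from short messages are known when the messages come from disjoint samples [10, 11]; see [12] for recent extensions. Theorem 5 treats overlapping windows, where the messages are dependent.

Theorem 4 adapts three existing ideas: masks that cancel in a sum [13], feedback correction through a noisy or randomly scaled actuator [14, 15], and rare high-energy signals that report a transmission failure [16].

## 3 Delay Limits and Proposed Predictors

**SCPD Problem.** Throughout, $d\ge16$ and $0<\rho\le1$. The observations $y_t\in\mathbb R^d$, $t\in\mathbb Z$, are independent, with

$$
y_t\sim\begin{cases}\mathcal N(0,I_d),&t\le\tau^*,\\ \mathcal N(\theta,I_d),&t>\tau^*.\end{cases}
$$

The change time $\tau^*\ge0$ and the direction of $\theta$ are unknown, while $\|\theta\|=\rho$ is known. We write $\mathbb P_\infty$ for the law with no change.

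A predictor with context $w\in\{0,1,\dots,\infty\}$ outputs a measurable function $g_t$ of $y_{t-w},\dots,y_{t-1}$. This function may depend on $t$. The error is

$$
e_t=\|y_t-g_t\|^2,\qquad\text{so that}\qquad \mathbb E_\infty[e_t\mid y_{<t}]=d+\|g_t\|^2 .
$$

The optimal nominal prediction is $0$, and $\|g_t\|^2$ is the conditional excess risk.

A detector is a stopping time $\hat\tau$ of $e_1,e_2,\dots$. Its performance measures are

$$
\mathrm{ARL}=\mathbb E_\infty\hat\tau,\qquad
\mathrm{EDD}=\sup_{\|\theta\|=\rho}\ \sup_{\tau^*}\ \mathbb E[\hat\tau-\tau^*\mid\hat\tau>\tau^*].
$$

With raw data, the optimal delay is asymptotic to $2\ln\gamma/\rho^2$ [2, 3]. We define the **slowdown** of a predictor as

$$
R(g)=\liminf_{\gamma\to\infty}\ \frac{\rho^2}{2\ln\gamma}\ \inf\{\mathrm{EDD}:\mathrm{ARL}\ge\gamma\}\ \ge1 .
$$

**The Lower Bound.** We first suppose that the conditional excess risk stays in a band.

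**Assumption 1.** *There are constants $0\le a\le A$ such that $a\le\|g_t\|\le A$ for all times and inputs.*

**Theorem 1.** *Let $\kappa=\frac{1+w\rho^2}{d+w\rho^2}$, with $\kappa=1$ if $w=\infty$. Under Assumption 1,*

$$
R(g)\ \ge\ \Big(1-\frac3{\sqrt d}\Big)\,
\frac{2\rho^2(d+2a^2)}{\big(A^2-a^2+\rho^2+2A\rho\sqrt\kappa\big)^2}. \tag{1}
$$

All proofs are given in Appendix A. The DM may see the errors exactly and keep their entire history, so (1) covers clipping, higher moments and betting statistics.

The proof also applies to SHT, where $\tau^*$ is $0$ or $\infty$. Consider a test with false positive probability at most $\alpha$ and power at least $1-\beta$ for every $\theta$. As $\alpha\to0$, its worst-case expected length under the alternative is at least $(1-\beta-o(1))\,2\ln(1/\alpha)/\rho^2$ times the right side of (1).

**Errors Independent of the Past.** Call a predictor *white* if Assumption 1 holds with $a=A$. Up to null sets, this says exactly that the nominal errors are i.i.d. and independent of past observations. White predictors satisfy both the i.i.d. and the martingale assumption of [1] under the null.

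**Theorem 2.** *Let $1\le w<\infty$, $S_t=y_{t-w}+\dots+y_{t-1}$ and $\kappa_0=\frac{w\rho^2}{d+2+w\rho^2}$. The white predictor $g_t=-A\,S_t/\|S_t\|$ satisfies*

$$
R(g)\ \le\ \Big(1+\frac1{\sqrt d}\Big)\,\frac{2(d+2A^2)}{\big(\rho+2A\sqrt{\kappa_0}\big)^2}. \tag{2}
$$

*A CUSUM whose increment is affine in $e_t$ achieves this bound.*

This predictor spends its excess risk by predicting away from the recent mean. When $a=A$, the ratio of (2) to (1) tends to one as $d,w\rho^2\to\infty$, uniformly in $A$. For $A^2=\varepsilon d$ with fixed $\varepsilon>0$, the best white predictor therefore has

$$
R\sim\Big(1+\frac1{2\varepsilon}\Big)\Big(1+\frac d{w\rho^2}\Big).
$$

**Uniform Accuracy.** Theorem 1 is also sharp when $a=0$ and the context is unrestricted.

**Theorem 3.** *Let $R_A=\max\{1,\ 2d\rho^2/(A+\rho)^4\}$. Over all predictors with $\|g_t\|\le A$, of any context,*

$$
\Big(1-\frac3{\sqrt d}\Big)R_A\ \le\ \inf_g R(g)\ \le\ \Big(1+\sqrt{\frac2d}\Big)R_A .
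$$

For fixed $\rho$ and large $d$, the raw-data delay is thus recovered precisely when the permitted excess risk $A^2$ reaches $(1-o(1))\rho\sqrt{2d}$.

**Average Accuracy.** Training controls an average loss. Define the *average excess risk* as $\limsup_n n^{-1}\sum_{t=1}^n\mathbb E_\infty\|g_t\|^2$. Theorem 1 does not extend to this notion, even for short contexts.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<\mathcal E\le1$, $\ell=\ln\frac d{\rho\mathcal E}$ and $C\ell\le w<\infty$. Some predictor with context $w$, periodic in $t$, has average excess risk at most $\mathcal E$ and*

$$
R(g)\le C\Big(1+\frac{d\,\ell}{w}\Big).
$$

*The detector needs only clipped and rounded errors, with at most $C\ell$ bits each.*

For example, take $\rho=1$, $\mathcal E=d^{-10}$ and $w=\lceil d^{0.1}\rceil$. Requiring $\|g_t\|^2\le\mathcal E$ always forces a slowdown of at least $(2-o(1))d$. Requiring it on average allows $O(d^{0.9}\ln d)$.

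The construction makes very small predictions that steer the fractional part of a scaled sum of errors. The DM's sum then equals a long sum of observations plus a mask. The mask depends only on recent observations, so the predictor can cancel it before forgetting them, at which point a new mask replaces it. Occasionally the predictor reveals the current mask through one large prediction.

**Finite Precision.** The next bound needs no accuracy assumption and also covers reconstructive models.

**Theorem 5.** *Let $1\le w<\infty$ and $b\ge1$. Suppose the DM observes only $e_t=f_t(y_{t-w},\dots,y_t)$, where each $f_t$ is measurable and takes at most $2^b$ values. Every detector with $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}\le D$ satisfies*

$$
\ln\gamma\le500\,\frac{bw\rho^2}{d}\,(D+w)+\ln\big(32(D+w)\big).
$$

*In particular, the slowdown is at least $d/(1000\,bw)$.*

Hence Theorem 4 is optimal within a factor $O(\ell^2)$ at the precision it uses.

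## 4 Numerical Illustration

Table 1 evaluates Theorems 1–3. Its entries are proved bounds, and no simulation is involved.

**Table 1.** Least slowdown for $d=10^4$ and $\rho=1$.

| Predictor class | Context | Lower bound | Upper bound |
|---|---|---|---|
| Optimal predictor | any | 19,400 | 20,200 |
| White, 1% excess risk | $10^2$ | 2,198 | 2,305 |
| White, 1% excess risk | $10^4$ | 86 | 90 |
| Excess risk always at most 0.25% | unrestricted | 14.9 | 15.7 |
| Excess risk always at most 1% | unrestricted | 1.32 | 1.39 |

**Discussion.** No change of stopping rule repairs the first row, while a predictor that is 1% less accurate can be faster by orders of magnitude. Whiteness has its own cost: with 1% excess risk, (1) gives a slowdown above 44 even for unlimited context.

## 5 Conclusion

For Gaussian mean shifts, we determined the leading constant of the slowdown for uniformly accurate predictors with unrestricted context, and for white predictors with long contexts. For accuracy on average, we determined its order up to logarithmic factors at finite precision.

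The upper bounds are first-order statements as $\gamma\to\infty$. The predictor of Theorem 4 has a very long period, and serves as an example rather than a practical method. Two questions remain open: whether the gap $O(\ell^2)$ can be closed, and whether a bound like Theorem 5 holds for exact real-valued prediction errors under an average accuracy constraint.

# Supplementary Material

## A Proofs

### A.1 Mathematical Prerequisites

We use four standard facts.

**Gaussian norms.** If $Z\sim\mathcal N(0,I_d)$, then $\mathbb P(\|Z\|\ge\sqrt d+u)\le e^{-u^2/2}$ for $u\ge0$.

**Noncentral chi-square laws.** The law $\chi^2_d(\lambda)$, with density $p_\lambda$, equals that of $\chi^2_{d+2\Pi}$ with $\Pi\sim\mathrm{Poisson}(\lambda/2)$. Differentiating the Poisson weights and integrating by parts gives

$$
\frac{d}{d\lambda}\,\mathbb Ef(\chi^2_d(\lambda))=\mathbb Ef'(\chi^2_{d+2}(\lambda)), \tag{3}
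$$

for Lipschitz $f$ and for $f(x)=\sqrt x$. For $0\le\eta<1/2$,

$$
\ln\mathbb Ee^{\eta\chi^2_d(\lambda)}=-\frac d2\ln(1-2\eta)+\frac{\eta\lambda}{1-2\eta}
\le\eta(d+\lambda)+\frac{\eta^2(d+2\lambda)}{1-2\eta}. \tag{4}
$$

**Hypercontractivity [17].** For $0<s<1$, let

$$
\mathcal K_s(x,x')=(1-s^2)^{-d/2}\exp\frac{2s\langle x,x'\rangle-s^2(\|x\|^2+\|x'\|^2)}{2(1-s^2)}.
$$

For independent standard Gaussian vectors $x,x'$, we have $\mathbb E\mathcal K_s(x,x')=1$. For any function $0\le h\le1$,

$$
\mathbb E[h(x)h(x')\mathcal K_s(x,x')]\le\|h\|_{1+s}^2\le(\mathbb Eh)^{2/(1+s)}. \tag{5}
$$

**Spherical averages [18].** For $\omega$ uniform on the unit sphere, $\mathbb Ee^{\langle u,\omega\rangle}=\Phi(\|u\|^2)$, where

$$
\Phi(z)=\sum_{k\ge0}\frac{z^k}{4^kk!\,(d/2)_k}=\prod_{k\ge1}\Big(1+\frac z{j_k^2}\Big).
$$

Here $j_k$ are the positive zeros of the Bessel function $J_{d/2-1}$. We have $4z\Phi''+2d\Phi'=\Phi$ and $p_\lambda(x)=p_0(x)e^{-\lambda/2}\Phi(\lambda x)$.

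The first two lemmas are standard in sequential analysis.

**Lemma 1.** *If $\mathrm{ARL}\ge\gamma$, then for each $n\ge1$ there is a $\tau^*$ with $\mathbb P_\infty(\hat\tau\le\tau^*+n\mid\hat\tau>\tau^*)\le n/\gamma$.*

*Proof.* We may assume $n<\gamma$. If the claim fails, then

$$
\mathbb E_\infty\hat\tau\le n\sum_{j\ge0}\mathbb P_\infty(\hat\tau>jn)<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma,
$$

a contradiction. ∎

**Lemma 2.** *Cut time into blocks of length $k$, and let $\phi_i$ be computed from the errors in block $i$. Suppose that:*

1. *Under $\mathbb P_\infty$ there are adapted $\psi_i$ with $\mathbb E[e^{\psi_i}\mid\text{earlier blocks}]\le1$, and a constant $c_0$, such that $\sum_{i=j}^m\phi_i\le c_0+\sum_{i=j}^m\psi_i$ for all $j\le m$.*
2. *For a fixed $s$, each $\phi_i$ depends only on blocks $i-s,\dots,i$. When these are post-change, it has mean at least $kI>0$ and variance bounded uniformly in $i$ and $\theta$.*

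*Then the CUSUM $W_i=\max(0,W_{i-1}+\phi_i)$, $W_0=0$, achieves slowdown at most $\rho^2/(2I)$.*

*Proof.* Use the threshold $h=\ln\gamma+c_0$, and put $T_m=\sum_{j=1}^m e^{\psi_j+\dots+\psi_m}$. Then $T_m-m$ is a supermartingale under $\mathbb P_\infty$, and $T_m\ge\gamma$ at the alarm. Optional stopping and Fatou's lemma give $\mathrm{ARL}\ge\gamma$.

Fix $\delta>0$ and let $n=\lceil(1+\delta)h/(kI)\rceil$. By Chebyshev's inequality, $n$ consecutive post-change increments sum to less than $h$ with probability $q=O(1/h)$. Such trials, each preceded by $s$ skipped blocks, are independent of one another and of the pre-change data. A successful trial forces an alarm. Hence $\mathrm{EDD}\le k+k(n+s)/(1-q)$. Let $\gamma\to\infty$ and then $\delta\to0$. ∎

The next lemma gives Bessel inequalities of a known type [19, 20].

**Lemma 3.** *The function $H(z)=2z\Phi'(z)/\Phi(z)$ is increasing and concave on $[0,\infty)$, and*

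$$
\frac{2z}{d+\sqrt{d^2+4z}}\le H(z)\le\frac zd,\qquad
H'(z)\le\frac1{(1-4/d)\sqrt{d^2+4z}} .
$$

*In particular, $\Phi(z)\le e^{z/(2d)}$.*

*Proof.* The product formula gives $H(z)=\sum_k2z/(z+j_k^2)$. Thus $H'>0$ and $-2H'\le zH''\le0$. Since $H'(0)=1/d$, concavity gives $H\le z/d$, and hence the bound on $\Phi$.

The differential equation for $\Phi$ gives $2zH'=z-H^2-(d-2)H$. Differentiating yields $1=(2H+d)H'+2zH''$, so

$$
(2H+d-4)H'\le1\le(2H+d)H'.
$$

The right inequality integrates to $2H+d\ge\sqrt{d^2+4z}$, which is the lower bound on $H$. Substituting it into the left inequality bounds $H'$. ∎

**Lemma 4.** *With $\lambda_0=\min(\lambda,\lambda')$,*

$$
\mathrm{KL}(p_\lambda\|p_{\lambda'})\le\frac{(\lambda-\lambda')^2}{4(1-4/d)(d-2+2\lambda_0)} .
$$

*Proof.* The score $s_c(x)=\partial_c\ln p_c(x)=-\frac12+\frac{H(cx)}{2c}$ has mean zero under $p_c$, and its derivative in $x$ is $H'(cx)/2$. By (3),

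$$
\mathrm{KL}(p_\lambda\|p_{\lambda'})=\int_{\lambda'}^{\lambda}\!\int_c^{\lambda}\tfrac12\,\mathbb EH'\big(c\,\chi^2_{d+2}(u)\big)\,du\,dc
\le\frac{(\lambda-\lambda')^2}4\,\mathbb EH'(\lambda_0Y),
$$

where $Y\sim\chi^2_{d+2}(\lambda_0)$. The inequality holds because $H'$ decreases and $\chi^2_{d+2}(u)$ increases stochastically in $u$.

With $\Pi\sim\mathrm{Poisson}(\lambda_0/2)$, we have $\mathbb EY^{-1}=\mathbb E(d+2\Pi)^{-1}$, and

$$
(d-2+\lambda_0)\,\mathbb E\frac1{d+2\Pi}=\mathbb E\frac{d-2}{d+2\Pi}+\mathbb E\frac{2\Pi}{d-2+2\Pi}\le1 .
$$

The map $v\mapsto(d^2+4\lambda_0/v)^{-1/2}$ is nondecreasing and concave. Jensen's inequality therefore gives

$$
\mathbb E(d^2+4\lambda_0Y)^{-1/2}\le\big(d^2+4\lambda_0(d-2+\lambda_0)\big)^{-1/2}\le(d-2+2\lambda_0)^{-1}.
$$

Now apply the bound on $H'$ from Lemma 3. ∎

**Lemma 5.** *Let $\theta$ be uniform on the sphere of radius $\rho$. If $g$ is a function of $w<\infty$ post-change observations and $\|g\|\le A$, then $\mathbb E\langle g,\theta\rangle^2\le A^2\rho^2\kappa$.*

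*Proof.* The case $w=0$ is immediate. Otherwise let $S$ be the sum of the observations, $u=\rho S$ and $z=\|u\|^2$. The posterior density of $\omega=\theta/\rho$ is proportional to $e^{\langle u,\omega\rangle}$. Its second moment matrix is therefore

$$
\frac{2\Phi'(z)I_d+4\Phi''(z)uu^\top}{\Phi(z)} .
$$

This matrix has trace one, and its $d-1$ smallest eigenvalues equal $H(z)/z$. Its largest eigenvalue is thus $1-(d-1)H(z)/z$.

The function $2/(d+\sqrt{d^2+4z})$ is convex, and $\mathbb Ez=w\rho^2(d+w\rho^2)$. By Lemma 3 and Jensen's inequality, $\mathbb E[H(z)/z]\ge1/(d+w\rho^2)$. The largest eigenvalue therefore has mean at most $\kappa$. ∎

### A.2 Proof of Theorem 1

Put

$$
\Delta=A^2-a^2+\rho^2+2A\rho\sqrt\kappa,\qquad V=\Big(1-\frac3{\sqrt d}\Big)(d+2a^2),\qquad I=\frac{\Delta^2}{4V}.
$$

Fix a small $\delta>0$ and let $n=\lfloor(1-2\delta)\ln\gamma/I\rfloor$. Choose $\tau^*$ by Lemma 1, and condition throughout on $\{\hat\tau>\tau^*\}$.

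**Step 1: A second stream with the same errors.** Set $\tilde y_t=y_t$ for $t\le\tau^*$. For $t>\tau^*$, let $\tilde g_t$ be the prediction computed from $\tilde y$, and put

$$
\lambda_t=\|g_t-\theta\|^2,\qquad\tilde\lambda_t=\|\tilde g_t\|^2 .
$$

We define two laws. Given the past, draw $e_t$ from $p_{\lambda_t}$ under $\mathsf Q$, and from $p_{\tilde\lambda_t}$ under $\mathsf P$. Under both laws, then draw independently

- $y_t$ from $\mathcal N(\theta,I_d)$ conditioned on $\|y_t-g_t\|^2=e_t$;
- $\tilde y_t$ from $\mathcal N(0,I_d)$ conditioned on $\|\tilde y_t-\tilde g_t\|^2=e_t$.

Under $\mathsf Q$, the stream $y$ has the post-change law. Under $\mathsf P$, the stream $\tilde y$ is nominal. Both streams have errors $e_t$, so $\mathsf P(\hat\tau\le\tau^*+n)\le n/\gamma$. The log-likelihood ratio of $\mathsf Q$ to $\mathsf P$ over these $n$ steps is

$$
\Lambda=\sum_{t=\tau^*+1}^{\tau^*+n}\ln\frac{p_{\lambda_t}(e_t)}{p_{\tilde\lambda_t}(e_t)} .
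$$

**Step 2: Bounding the likelihood ratio.** Both $\lambda_t$ and $\tilde\lambda_t$ are at least $a^2-2a$. Since $4a\le\sqrt{2/d}\,(d+2a^2)$ and $d\ge16$,

$$
(1-4/d)(d-2+2a^2-4a)\ge\big(1-6/d-\sqrt{2/d}\big)(d+2a^2)\ge V .
$$

By Lemma 4, the $t$-th term of $\Lambda$ has conditional $\mathsf Q$-mean at most

$$
k_t=\frac{\big(A^2-a^2+\rho^2+2|\langle g_t,\theta\rangle|\big)^2}{4V}.
$$

Its conditional variance is uniformly bounded, because $\lambda_t,\tilde\lambda_t$ are bounded and $|\partial_c\ln p_c(x)|\le\frac12+\frac x{2d}$.

If $w=\infty$, then $k_t\le I$ for every $\theta$. If $w<\infty$, the variables $k_t$ with $t>\tau^*+w$ are bounded, $w$-dependent and independent of the pre-change data. By Lemma 5 and Minkowski's inequality, each has mean at most $I$ after averaging over $\theta$. Some $\theta$ therefore makes the sum of their means at most $nI$. The first $w$ terms contribute $O(1)$.

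In both cases, apply Chebyshev's inequality to $\sum k_t$ and to the martingale part of $\Lambda$. This gives $\mathsf Q(\Lambda>(1+\delta)nI)=O(1/n)$, with a constant that does not depend on $\tau^*$ or the detector.

**Step 3: Change of measure.** For this $\theta$,

$$
\mathsf Q(\hat\tau\le\tau^*+n)\le e^{(1+\delta)nI}\,\frac n\gamma+O(1/n)\longrightarrow0 .
$$

Thus $\mathrm{EDD}\ge(1-o(1))n$. Letting $\delta\to0$ gives $R(g)\ge\rho^2/(2I)$, which is (1).

For SHT, take $\tau^*=0$ and $\gamma=1/\alpha$. Rejection by time $n$ has $\mathsf P$-probability at most $\alpha$, and hence $\mathsf Q$-probability $o(1)$. The test therefore runs beyond $n$ with probability at least $1-\beta-o(1)$. ∎

### A.3 Proof of Theorem 2

Under $\mathbb P_\infty$, the conditional law of $e_t$ given the past is $\chi^2_d(A^2)$. When the whole context is post-change, (3) and Jensen's inequality give

$$
\mathbb E\frac{\langle S_t,\theta\rangle}{\|S_t\|}
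=\rho\,\frac d{du}\mathbb E\sqrt{\chi^2_d(u^2)}\,\Big|_{u=\rho\sqrt w}
=\rho^2\sqrt w\;\mathbb E\big[\chi^2_{d+2}(w\rho^2)^{-1/2}\big]\ge\rho\sqrt{\kappa_0}.
$$

Hence $\mathbb Ee_t\ge d+A^2+\Delta$, where now $\Delta=\rho^2+2A\rho\sqrt{\kappa_0}$. Set

$$
V=d+2A^2,\qquad\eta=\frac{\Delta}{2(V+\Delta)},\qquad
\phi_t=\eta(e_t-d-A^2)-\frac{\eta^2V}{1-2\eta}.
$$

By (4), $\mathbb E_\infty[e^{\phi_t}\mid y_{<t}]\le1$. The post-change mean of $\phi_t$ is at least $I=\Delta^2/(4(V+\Delta))$.

Lemma 2, with $k=1$, $s=w$ and $\psi=\phi$, gives $R(g)\le(1+\Delta/V)\,2\rho^2V/\Delta^2$. Finally, $\Delta/V\le1/d+1/\sqrt{2d}\le1/\sqrt d$. ∎

### A.4 Proof of Theorem 3

The lower bound follows from $R\ge1$ and Theorem 1 with $a=0$ and $\kappa=1$.

For the upper bound, fix

$$
0<\Delta<\min\{(A+\rho)^2,\rho\sqrt{2d}\},\qquad0<\rho'<\rho,\qquad
\eta=\frac\Delta{2(d+\Delta)},\qquad0<\zeta<\tfrac12-\eta .
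$$

Cut time into blocks of length $k$, and let $\bar y_i$ be the mean of block $i$. With sums taken over block $i$, define

$$
F_i=\mathbf 1\{\|\bar y_i\|\ge\rho'\},\quad
F_i'=\mathbf 1\Big\{\sum\|y_t\|^2\ge k(d+\Delta)\Big\},\quad
G_i=\mathbf 1\Big\{\sum e_t\ge k(d+\Delta)\Big\}.
$$

Throughout block $i+1$, predict $-A\bar y_i/\|\bar y_i\|$ if $F_i=1$, and $0$ otherwise. Then $G_i\le F_{i-1}+F_i'$.

Under $\mathbb P_\infty$, the sum $\sum\|y_t\|^2$ splits into $k\|\bar y_i\|^2\sim\chi^2_d$ and an independent $\chi^2_{(k-1)d}$ variable. Therefore

$$
\mathbb E_\infty\exp\Big(\eta\sum\|y_t\|^2+\zeta k\|\bar y_i\|^2\Big)\le M(1-2\eta)^{-kd/2},\qquad M=(1-2\eta-2\zeta)^{-d/2}.
$$

Put $I_1=\zeta\rho'^2$ and $I_2=\Delta^2/(4(d+\Delta))$. Chernoff bounds and (4) give

$$
\mathbb E_\infty F_i\le Me^{-kI_1},\qquad\mathbb E_\infty F_i'\le e^{-kI_2},\qquad\mathbb E_\infty F_iF_i'\le Me^{-k(I_1+I_2)} .
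$$

With $I=\min(I_1,I_2)$, it follows that $\mathbb E_\infty e^{kI(F_i+F_i')}\le4M$. The first condition of Lemma 2 thus holds with

$$
\phi_i=kIG_i-\ln(4M),\qquad\psi_i=kI(F_i+F_i')-\ln(4M),\qquad c_0=kI .
$$

If blocks $i-1$ and $i$ are post-change, the average error in block $i$ converges in probability to $d+(A+\rho)^2$ as $k\to\infty$. By rotation invariance this is uniform in $\theta$. Since $M$ does not depend on $k$, we get $\mathbb E\phi_i/k\to I$. Lemma 2 gives $\inf_gR(g)\le\rho^2/(2I)$.

Let $\rho'$, $\zeta$ and $\Delta$ approach their upper limits. Then $\rho^2/(2I)\to(1+\Delta/d)R_A$, and $\Delta/d\le\sqrt{2/d}$. ∎

### A.5 Proof of Theorem 4

Let $X=\lceil C_0d/(\rho\mathcal E)\rceil$, where $C_0$ is a sufficiently large absolute constant. Then $\ln X=O(\ell)$. Write $[x]$ for the representative of $x$ modulo one in $[-\frac12,\frac12)$, and $\{x\}$ for the representative in $[0,1)$. Fix a unit vector $v$.

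**Step 1: Steering a sum of errors.** Consider $r$ consecutive slots, numbered $s=1,\dots,r$, all nominal or all post-change. Suppose the predictor knows a target $x_0\in[-\frac12,\frac12)$ beforehand. For a small absolute constant $c\in(0,1)$, it uses

$$
g_s=-(-1)^s\frac{c\,x_{s-1}}{2X}\,v,\qquad x_s=\big[x_{s-1}-X(e_s-\|y_s\|^2)\big].
$$

Summing the recursion gives

$$
X\sum_{s=1}^re_s\equiv X\sum_{s=1}^r\|y_s\|^2+x_0-x_r\pmod1. \tag{6}
$$

We show that $x_r$ is small. Expanding $e_s$ gives $|x_s|\le|x_{s-1}|\,|1+z_s|$, where

$$
z_s=-(-1)^sc\,\langle y_s,v\rangle-\frac{c^2x_{s-1}}{4X}.
$$

Let $\mu=\mathbb E\langle y_s,v\rangle\in[-1,1]$. Given the past, $\mathbb Ez_s\le-(-1)^sc\mu+c^2/8$, $\mathbb Ez_s^2\ge c^2$ and $\mathbb E|z_s|^3=O(c^3)$.

For an absolute constant $C_1$, the inequality $\sqrt{|1+z|}\le1+z/2-z^2/8+C_1|z|^3$ holds on all of $\mathbb R$. Thus, for small enough $c$,

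$$
\mathbb E\big[\sqrt{|1+z_s|}\;\big|\;\text{past}\big]\le\exp\big(-(-1)^sc\mu/2-c^2/32\big).
$$

For even $r$ the terms containing $\mu$ cancel, so $\mathbb E\sqrt{|x_r|}\le e^{-c^2r/32}$. Let $r=O(\ln X)$ be the least even integer with $e^{-c^2r/32}\le X^{-40}$. By Markov's inequality,

$$
\mathbb P(|x_r|>X^{-13})\le X^{-33}. \tag{7}
$$

**Step 2: The predictor.** Put

$$
K=\min\Big\{d,\Big\lfloor\frac w{2(r+1)}\Big\rfloor\Big\},\qquad L=X^{10},\qquad J=\lceil d/K\rceil,\qquad N=LK(r+1).
$$

The hypothesis $w\ge C\ell$ ensures $K\ge1$. Time is organized as follows:

- A *lane* has $r$ working slots followed by one guard slot.
- A *round* has $K$ consecutive lanes.
- An *epoch* has $L+2$ rounds.
- A *cycle* has $J$ epochs.

The cycle length $k$ satisfies $N\le k\le2JN$ and $k\le4dL(r+1)\le X^{12}$.

Assign each coordinate $j\in\{1,\dots,d\}$ its own pair consisting of an epoch and a lane position. For round $i$ of that epoch, let $S_{ij}$ be the sum of the $j$-th coordinates of all observations in the round. Let $U_{ij}=X\sum\|y_t\|^2$, summed over the working slots of the assigned lane in that round.

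In this lane the predictor acts as follows.

1. In round $i+1$, for $1\le i\le L$, it runs Step 1 with target $x_0=[S_{ij}/(4N)-U_{ij}]$. The lane *fails* if $|x_r|>X^{-13}$.
2. In round $L+2$, it predicts $X^4\{U_{L+1,j}\}\,v$ in the first slot. The lane *fails* if the observation in that slot has norm above $X$.
3. In the guard slot of a failed lane, it predicts $X^7v$.

All other predictions are $0$. Each prediction depends only on observations from the current and previous rounds, so context $2K(r+1)\le w$ suffices. No prediction depends on an earlier cycle.

**Step 3: Accuracy.** Under either regime, $\mathbb P(\|y_t\|>X)\le e^{-X^2/8}$. Together with (7), this shows that each lane fails with probability at most $X^{-33}$.

Steering slots have $\|g_t\|^2\le X^{-2}$. The predictions in rule 2 have $\|g_t\|^2\le X^8$ and occupy at most a fraction $1/L$ of the slots. Guard slots have $\mathbb E_\infty\|g_t\|^2\le X^{14-33}$. The average excess risk is therefore at most $3X^{-2}\le\mathcal E$.

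**Step 4: Decoding.** Let $m_j=N^{-1}\sum_{i=1}^LS_{ij}$. The vector $m$ has law $\mathcal N(0,I_d/N)$ in a nominal cycle and $\mathcal N(\theta,I_d/N)$ in a post-change cycle.

Let $T_j$ be $X$ times the sum of the errors in the working slots of coordinate $j$, over rounds $1,\dots,L+1$. Round 1 contributes $U_{1j}$. By (6), the masks $U_{1j},\dots,U_{Lj}$ cancel, leaving

$$
T_j\equiv U_{L+1,j}+\frac{m_j}4-\sum_{i=1}^Lx_r^{(i)}\pmod1,
$$

where $x_r^{(i)}$ is the final residual in round $i+1$.

The DM clips every error at $X^{13}$ and rounds it down to a multiple of $X^{-16}$, which takes $O(\ln X)$ bits. Let $e^{(j)}$ be the error in the slot of rule 2. Using the rounded values, the DM computes

$$
\hat m_j=4\Big[T_j-X^{-4}\sqrt{e^{(j)}}\Big].
$$

Suppose that no lane fails and no error reaches the clipping level. Then:

- The residuals sum to at most $LX^{-13}=X^{-3}$ in absolute value.
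- Rounding changes $T_j$ by at most $kX^{-15}\le X^{-3}$.
- By the triangle inequality, $X^{-4}\sqrt{e^{(j)}}$ is within $2X^{-3}$ of $\{U_{L+1,j}\}$, including rounding.

If also $\|m\|\le9/8$, reduction modulo one causes no ambiguity, and

$$
\|\hat m-m\|\le16\sqrt d\,X^{-3}\le\rho/8. \tag{8}
$$

**Step 5: Detection.** Let $G$ indicate that all errors in the cycle are below $X^{13}$ and $\|\hat m\|\ge3\rho/4$.

Suppose $G=1$ in a nominal cycle. If no lane failed, (8) forces $\|m\|\ge\rho/2$. If some lane failed, its guard error is below $X^{13}$, which forces an observation of norm above $X^7/2$. Hence

$$
\mathbb P_\infty(G=1)\le e^{-N\rho^2/32}+ke^{-X^{14}/32}\le2e^{-N\rho^2/32}.
$$

In a post-change cycle, with probability at least $1/2$, no lane fails, all observations have norm at most $X$, and $\|m-\theta\|\le\rho/8$. On that event all errors are below $X^{13}$, and (8) gives $G=1$.

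The increment $\phi=(N\rho^2/32)\,G-\ln3$ therefore satisfies $\mathbb E_\infty e^\phi\le1$. Its post-change mean is at least

$$
\frac{N\rho^2}{128}\ge\frac{k\rho^2}{256J}.
$$

Cycles are independent, so Lemma 2 applies with $s=0$. It gives $R(g)\le128J\le128\,(1+4(r+1)d/w)$. ∎

### A.6 Proof of Theorem 5

Put $\sigma=w\rho^2/d$. Let $n$ be the least multiple of $2w$ with $n\ge2D$, so that $n\le2(D+w)$. Choose $\tau^*$ by Lemma 1.

Let $Y_0$ be the history up to $\tau^*$, conditioned on $\hat\tau>\tau^*$. Split the next $n$ observations into blocks $Y_1,\dots,Y_{n/w}$ of length $w$. The errors in block $i$ are a function of $(Y_{i-1},Y_i)$.

Let $\mathsf P_0$, $\mathsf P_1$ and $\mathsf P_2$ shift none, the even-numbered ones, and all of $Y_1,\dots,Y_{n/w}$ by $\theta$, respectively. The law of $Y_0$ is the same under all three. For $E=\{\hat\tau\le\tau^*+n\}$, we claim that some $\theta$ satisfies

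$$
\mathsf P_2(E)^4\le e^{246\,nb\sigma}\,\mathsf P_0(E). \tag{9}
$$

This proves the theorem, because $\mathsf P_0(E)\le n/\gamma$ and Markov's inequality gives $\mathsf P_2(E)\ge1/2$.

If $\sigma>1/60$, then (9) follows from the Cauchy–Schwarz bound $\mathsf P_2(E)^2\le e^{n\rho^2}\mathsf P_0(E)$ on the raw data. Assume from now on that $\sigma\le1/60$.

**Step 1: Revealing alternate blocks.** Fix $j\in\{1,2\}$. Call a block *hidden* if its law differs between $\mathsf P_{j-1}$ and $\mathsf P_j$. Reveal all other blocks, including $Y_0$, and all errors. Let $B_j$ be the second moment, under $\mathsf P_{j-1}$, of the likelihood ratio of this revealed information. Cauchy–Schwarz gives $\mathsf P_j(E)^2\le B_j\mathsf P_{j-1}(E)$, and hence

$$
\mathsf P_2(E)^4\le B_2^2B_1\,\mathsf P_0(E). \tag{10}
$$

Given the revealed blocks, the hidden blocks are independent. Each is seen only through a partition with at most $M=2^{2wb}$ cells, determined by its neighbors. Let $P(c)$ and $Q(c)$ be the unshifted and shifted probabilities of a cell $c$ of hidden block $i$. Summing over cells of positive probability, put

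$$
Z_i^{(p)}=\sum_cP(c)\,\big(Q(c)/P(c)\big)^p .
$$

Then $B_j=\mathbb E\prod_iZ_i^{(2)}$, with the expectation over the revealed blocks.

Split the hidden indices into their two residue classes modulo four. Within a class the factors depend on disjoint neighbors, so they are independent. Jensen's inequality gives $(Z_i^{(2)})^2\le Z_i^{(3)}$. Cauchy–Schwarz across the two classes then yields

$$
\ln B_j\le\frac12\sum_{i\text{ hidden}}\ln\mathbb EZ_i^{(3)}. \tag{11}
$$

**Step 2: Averaging over the direction.** Let $\theta$ be uniform on its sphere. Replace each shifted neighbor by an unshifted block weighted by its likelihood ratio. Draw a cell with probabilities $P(c)$, and then three independent unshifted blocks conditioned to lie in that cell.

Let $x_1,\dots,x_q$, with $q\le5$, be the sums of these three blocks and of the reweighted neighbors, each divided by $\sqrt w$. Every $x_l$ is standard Gaussian, and the likelihood ratio of its block is $\exp(\sqrt w\langle\theta,x_l\rangle-w\rho^2/2)$. By the bound on $\Phi$ in Lemma 3,

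$$
\mathbb E_\theta\mathbb EZ_i^{(3)}\le\mathbb E\exp\Big(\frac\sigma2\Big(\Big\|\sum_lx_l\Big\|^2-qd\Big)\Big). \tag{12}
$$

Every pair $l\ne l'$ satisfies $\mathbb E\mathcal K_s(x_l,x_{l'})\le M^{2s}$. Indeed, a pair involving a neighbor is independent, so its expectation is one. For two blocks drawn from the same cell, condition on the neighbors and apply (5) to $h(x)=P(c\mid x)$. This bounds the expectation by

$$
\sum_cP(c)^{(1-s)/(1+s)}\le M^{2s/(1+s)}\le M^{2s}.
$$

**Step 3: The exponential moment.** Choose $s\in(0,1)$ with $s/(1-s^2)=15\sigma$, so that $s\le15\sigma\le1/4$. The definition of $\mathcal K_s$ gives

$$
\sigma\langle x,x'\rangle\le\tfrac1{15}\ln\mathcal K_s(x,x')+\tfrac{\sigma s}2\big(\|x\|^2+\|x'\|^2\big).
$$

The exponent in (12) is therefore at most

$$
\frac1{15}\sum_{l<l'}\ln\mathcal K_s(x_l,x_{l'})+\frac\sigma2\sum_l\big((1+4s)\|x_l\|^2-d\big).
$$

There are at most 15 terms, so we may apply Hölder's inequality with exponent 15 to each. The pair terms contribute at most $M^{20s/15}\le M^{20\sigma}$ in total. With $u=15\sigma(1+4s)\le30\sigma\le1/2$, each remaining term contributes

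$$
(1-u)^{-d/30}e^{-\sigma d/2}\le\exp\big(2\sigma sd+du^2/30\big)\le e^{60\sigma^2d}.
$$

Since $\sigma d\le w$ and $b\ge1$, we obtain

$$
\ln\mathbb E_\theta\mathbb EZ_i^{(3)}\le20\sigma\ln M+300\sigma^2d\le328\,wb\sigma .
$$

There are $n/(2w)$ hidden blocks. By (11) and Jensen's inequality, $\mathbb E_\theta\ln B_j\le82\,nb\sigma$ for $j=1,2$. Some $\theta$ therefore satisfies $2\ln B_2+\ln B_1\le246\,nb\sigma$, and (10) gives (9). ∎
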